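\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}

\title{Gradient-based kernel dimension reduction\\ without a gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what gradient-based kernel dimension reduction (gKDR) estimates when the regression function is not differentiable, as in classification with a sharp class boundary. The answer depends on the input distribution. If the input has a Lipschitz log-density, gKDR with a fixed kernel recovers the effective directions for \emph{every} conditional distribution of the output. If the input is uniform on a cube, gKDR with a Gaussian kernel fails already for a half-space. Outside a sparse set of regularization coefficients, its normalized matrix has an explicit limit that does not depend on the bandwidth. The top eigenvector of the limit is the normal of the half-space only when the nonzero coordinates of the normal are equal in magnitude. The error comes from the faces of the cube, and a weight vanishing there removes it.
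\end{abstract}

\section{Introduction}

Supervised dimension reduction looks for a few linear features of an input $X\in\R^m$ that carry all its information on an output $Y$. In the usual formulation \cite{Li}, one assumes
\begin{equation}\label{eq:edr}
 Y\perp\!\!\!\perp X\mid B^TX,\qquad B^TB=I_d,
\end{equation}
and estimates the column space $\cS$ of $B$. We take $\cS$ to be the smallest such space and call it the \emph{EDR space}.

Under \eq{eq:edr}, the gradient of any regression function lies in $\cS$. This is the basis of many estimators \cite{Samarov,Hristache,Xia}. In the gKDR of Fukumizu and Leng \cite{FL}, a kernel ridge estimator of the conditional mean embedding is differentiated, and the outer products of its gradients are averaged over the data. The bandwidth need not shrink, and class labels are treated like any other output.

A class label, however, is often a function of the input. The regression function is then piecewise constant, and its gradient is zero wherever it exists. The matrix that gKDR is meant to estimate says nothing about $\cS$, although the algorithm still returns a subspace. Is that subspace the right one?

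The results on gradient methods that we know do not address this question. The consistency theorem of \cite{FL} has a range assumption which, as we note in Sec.~\ref{sec:setting}, the Gaussian kernel never satisfies. The analysis of derivatives of kernel ridge regression in \cite{LiuLi} assumes that the true derivatives exist. The recent high-dimensional recovery theorem of \cite{Zhu} concerns polynomial regression functions on $\{-1,1\}^m$. The closest in spirit is \cite{Yuan}, which replaces the gradient by a smoothed gradient. That method reweights the sample by a known or estimated density ratio, and is analyzed for differentiable links. Among methods not based on gradients, KDR \cite{FBJ} requires nonconvex optimization, and the spectral method of \cite{DLB} allows arbitrary links for Gaussian inputs.

We give two answers for the unmodified gKDR. For inputs with an unknown Lipschitz log-density, it finds the whole EDR space with no assumption on the law of $Y$ given $X$ (Theorem~\ref{thm:pos}). For uniform inputs on a cube and the Gaussian kernel, which is the setting of the simulations in \cite{FL}, a jump makes it inconsistent, and we compute the wrong limit (Theorem~\ref{thm:cube}).

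The second result is related to two known facts. Gaussian kernel regression becomes polynomial regression as the bandwidth tends to infinity \cite{LR}, and Legendre projection does not commute with differentiation \cite{CQ}. Here the bandwidth is fixed, the polynomial degree diverges, and we need the exact size of the commutator. Other obstructions to derivative estimation are given in \cite{HouLi}, for specially constructed kernels and sequences of targets.

\section{gKDR for non-differentiable regression}

\subsection{The estimator and its population version}\label{sec:setting}

Let $Y$ take values in a standard Borel space. Let $k_\cY$ be a bounded, measurable, characteristic kernel with separable RKHS $\mathcal H_\cY$, and put $\Psi(x)=E[k_\cY(\cdot,Y)|X=x]$. Throughout, the input kernel is
\begin{equation}\label{eq:K}
 k_\cX(x,\tilde x)=\int e^{\ii\omega^T(x-\tilde x)}d\nu(\omega),
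\end{equation}
where $\nu$ is a symmetric probability measure with support $\R^m$ and finite second moment. This covers the Gaussian kernel $\exp(-\|x-\tilde x\|^2/(2\sigma^2))$ and the Mat\'ern kernels of order larger than one.

Let $C_{XX},C_{YX}$ be the uncentered covariance operators, and let hats denote their versions for an i.i.d.\ sample of size $n$. Define
\[
 \Psi_\eps(x)=C_{YX}(C_{XX}+\eps I)^{-1}k_\cX(\cdot,x),\qquad
 \widehat\Psi_n(x)=\widehat C_{YX}(\widehat C_{XX}+\eps_nI)^{-1}k_\cX(\cdot,x).
\]
The gKDR matrix $\tilde M_n$ and its population version $M_\eps$ are the symmetric matrices with
\[
 v^T\tilde M_nv=\frac1n\sum_{i=1}^n\|\partial_v\widehat\Psi_n(X_i)\|^2_{\mathcal H_\cY},\qquad
 v^TM_\eps v=E\|\partial_v\Psi_\eps(X)\|^2_{\mathcal H_\cY}.
\]
The estimator $\widehat B$ consists of $d$ leading orthonormal eigenvectors of $\tilde M_n$. We always assume
\[
 \eps_n\to0,\qquad n\eps_n^2\to\infty.
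\]

\begin{lma}\label{lma:sample}
In probability, $\sup_{\|v\|=1}|(v^T\tilde M_nv)^{1/2}-(v^TM_{\eps_n}v)^{1/2}|\to0$. The same holds if a fixed bounded nonnegative weight is inserted in both averages.
\end{lma}

Let $T$ be the integral operator of $k_\cX$ on $L^2(P_X)$, acting also on $\mathcal H_\cY$-valued functions. Then
\[
 \Psi_\eps=S_\eps\Psi,\qquad S_\eps=T(T+\eps I)^{-1}.
\]
Since $\nu$ has full support, $T$ is injective. Hence $r_\eps=\Psi-\Psi_\eps\to0$ in $L^2(P_X)$.

Theorem 2 of \cite{FL} controls the derivatives by assuming $\partial k_\cX(\cdot,x)/\partial x_a=C_{XX}F$ for some $F$ in the RKHS. By \eq{eq:K} and uniqueness of the Fourier transform, this means
\[
 \ii\omega_ae^{\ii\omega^Tx}=E[F(X)e^{\ii\omega^TX}]\qquad\text{for all }\omega.
\]
The left side is unbounded and the right side is bounded, so the assumption fails for every $x$ and every $P_X$. Related range assumptions for conditional mean embeddings are discussed in \cite{KSS}. We use none below.

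\subsection{Consistency for every conditional distribution}

We consider two kinds of input.
\begin{itemize}
\item[(D1)] $X$ has a positive density $p$ on $\R^m$, and $\log p$ is $L$-Lipschitz.
\item[(D2)] $X\sim N(0,I_m)$, and $k_\cX$ is Gaussian.
\end{itemize}
Condition (D1) requires no symmetry or independence. It holds for logistic, Laplace and multivariate $t$ distributions, and for the convolution of any distribution with one of them. Eigenvalues $\lambda_1,\lambda_2,\dots$ are listed in decreasing order.

\begin{thm}\label{thm:pos}
Assume (D1) or (D2). Let the law of $Y$ given $X$ be arbitrary, with EDR space of dimension $1\le d<m$. Then, in probability,
\[
 \widehat B\widehat B^T\to BB^T,\qquad \lambda_{d+1}(\tilde M_n)\to0,
\]
and $\Pr(\lambda_d(\tilde M_n)>c)\to1$ for some $c>0$. Under (D1), the following also hold.
\begin{itemize}
\item[(a)] For every $\eps>0$ and every unit vector $v\perp\cS$, $v^TM_\eps v\le L^2\|r_\eps\|^2_{L^2(P_X)}$.
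\item[(b)] Suppose that, for some $c_0,\gamma>0$, $\|\Psi(\cdot+sv)-\Psi\|_{L^2(P_X)}\ge c_0s^\gamma$ for all small $s>0$ and all unit $v\in\cS$. Then the largest angle between $\cS$ and the leading $d$-dimensional eigenspace of $M_\eps$ is $O(\|r_\eps\|_{L^2(P_X)}^{1/\gamma})$.
\end{itemize}
\end{thm}

All proofs are in the Appendix. The matrix $M_\eps$ may diverge, at different speeds in different directions of $\cS$. Part (a) says that none of this divergence reaches $\cS^\perp$: the irrelevant derivatives are bounded by the prediction error. In part (b), a half-space has $\gamma=1/2$, so the angular bias is at most of the order of the \emph{squared} prediction error.

\subsection{The limit for a half-space in a cube}

Now let $X$ be uniform on $Q=[-1,1]^m$, and let $k_\cX$ be Gaussian with any fixed bandwidth. Let $Y\in\{0,1\}$ satisfy
\begin{equation}\label{eq:model}
 \Pr(Y=1|X=x)=\alpha\,1\{b^Tx>t\}+g(x),
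\end{equation}
where $\alpha\neq0$, $g$ is a polynomial, and $b$ is a unit vector with $q\ge2$ nonzero coordinates. Assume that $H=\{x\in Q:b^Tx=t\}$ is nonempty and contains no vertex of $Q$. With $dS$ the surface measure on $H$, put
\[
 \zeta_a(x)=|b_a|\sqrt{1-x_a^2},\qquad \ell=\sum_{a=1}^m\zeta_a,\qquad
 w_0=\int_H\frac{dS}{\ell},\qquad w_a=\int_H\frac{\zeta_a\,dS}{\ell^2}.
\]
The condition on the vertices ensures that $\ell>0$ on $H$. Define
\[
 M_*=w_0\,bb^T+\tfrac12\,\mathrm{diag}(w_1b_1^2,\dots,w_mb_m^2).
\]

\begin{thm}\label{thm:cube}
There is a set $\mathcal U\subset\mathbb N$ of density one for which the following hold as $n\to\infty$ subject to $u=\lfloor\log(1/\eps_n)\rfloor\in\mathcal U$.
\begin{itemize}
\item[(a)] In probability,
\[
 \frac{\log u}{u}\,\tilde M_n\ \longrightarrow\
 \frac{\alpha^2\|k_\cY(\cdot,1)-k_\cY(\cdot,0)\|^2_{\mathcal H_\cY}}{2^m\pi}\,M_*.
\]
\item[(b)] $M_*$ has rank $q$ and a simple top eigenvalue. Its top eigenvector, which is the limit of the first gKDR direction, is $\pm b$ if and only if all the nonzero $|b_a|$ are equal.
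\item[(c)] If the $i$-th term of $\tilde M_n$ is weighted by $\vartheta(X_i)^2$, where $\vartheta(x)=\prod_a(1-x_a^2)$, then the top eigenvector converges in probability to $b$, up to sign.
\end{itemize}
\end{thm}

For $\eps_n=n^{-\beta}$ with $0<\beta<1/2$, the theorem covers a set of sample sizes of logarithmic density one. In particular, it disproves consistency for each such choice.

The first term of $M_*$ comes from the jump. The second comes from oscillations of $\Psi_\eps$ near the faces $x_a=\pm1$. There the gradient is normal to the face, and its energy has the same order as that of the jump.

\section{Examples}

Both examples use the input distribution and the direction $b=(1,2,0,\dots,0)^T/\sqrt5$ of data (A) in \cite{FL}. The limits are taken as in Theorem~\ref{thm:cube}.

\subsection{A biased direction}

Let $Y=1\{X_1+2X_2>0\}$. On $H$ we have $\sqrt5\,\zeta_1=\sqrt{1-x_1^2}$ and $\sqrt5\,\zeta_2=\sqrt{4-x_1^2}$. Elementary integration gives
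\[
 \frac{w_1}{w_0}=1-\frac{w_2}{w_0}=\frac{9\pi-12\sqrt3}{2\pi+12\sqrt3}\approx0.2767.
\]
The gKDR direction converges to approximately $(1,2.547,0,\dots,0)$ instead of $(1,2,0,\dots,0)$. The error is about $5.1$ degrees for every bandwidth.

\subsection{A lost direction}

Let $m\geq3$ and
\[
 \Pr(Y=1|X=x)=\tfrac12\,1\{x_1+2x_2>0\}+\tfrac14(1+x_3).
\]
The EDR space is spanned by $b$ and $e_3$. The single jump produces two diverging eigenvalues, and gKDR with the correct dimension $d=2$ converges to the span of $e_1$ and $e_2$. It loses $e_3$ and reports the irrelevant direction $(2,-1,0,\dots,0)$.

In both examples, convolving the input distribution with an arbitrarily narrow Laplace distribution makes gKDR consistent, by Theorem~\ref{thm:pos}. The conditional probability may be extended outside $Q$ in any way that preserves $\cS$.

\section{Concluding remarks}

We have shown that gKDR needs no smoothness of the regression function when the input has a Lipschitz log-density. On a cube, the faces turn a jump into false directions.

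Theorem~\ref{thm:cube} has two limitations. We have not shown that the exceptional values of $u$ can be removed. Also, the scale $u/\log u$ grows very slowly, so the theorem does not predict the size of the error at moderate sample sizes. It remains open whether some weighting gives the conclusion of Theorem~\ref{thm:pos} on a cube for every conditional distribution.

\appendix

\section{Proof of Lemma \ref{lma:sample}}

The argument is standard \cite{SZ}. Write $\eps=\eps_n$. The operator $A=(C_{XX}+\eps I)^{-1}C_{XY}$ minimizes
\[
 E\|k_\cY(\cdot,Y)-A^*k_\cX(\cdot,X)\|^2+\eps\|A\|_{HS}^2.
\]
Comparison with zero bounds both terms by $\sup_yk_\cY(y,y)$. The empirical version satisfies
\[
 (\widehat C_{XX}+\eps I)(\widehat A-A)
 =\frac1n\sum_ik_\cX(\cdot,X_i)\otimes\bigl(k_\cY(\cdot,Y_i)-\Psi_\eps(X_i)\bigr)-\eps A.
\]
The right side is a centered i.i.d.\ average whose terms have bounded second moment. Hence $\|\widehat A-A\|_{HS}=O_p(\eps^{-1}n^{-1/2})$.

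Since $\nu$ has a second moment, the functionals $F\mapsto\partial_vF(x)$ are bounded on the RKHS, uniformly in $x$ and unit $v$. Thus $\partial_v\widehat\Psi_n-\partial_v\Psi_\eps\to0$ uniformly, in probability. Moreover, $|\la\partial_a\Psi_\eps(x),\partial_{a'}\Psi_\eps(x)\ra|\le C/\eps$. The sample mean of this function therefore differs from its expectation by $O_p(\eps^{-1}n^{-1/2})$. These two facts give the lemma, with or without a weight. \qed

\section{Proof of Theorem \ref{thm:pos}}

Norms of functions in this section are those of $L^2(P_X)$. Since $k_\cY$ is characteristic, \eq{eq:edr} says that $\Psi$ is almost everywhere a function of $B^Tx$. As the density is positive, $\cS^\perp$ is the set of $v$ with $\partial_v\Psi=0$ in the sense of distributions. It suffices to show
\begin{equation}\label{eq:two}
 \partial_v\Psi_\eps\to0\quad(v\perp\cS),\qquad
 \liminf_{\eps\to0}\min_{v\in\cS,\,\|v\|=1}\|\partial_v\Psi_\eps\|>0.
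\end{equation}
Indeed, Lemma~\ref{lma:sample} and the min-max principle then give the claims on eigenvalues. The claim on $\widehat B$ follows from
\begin{equation}\label{eq:angle}
 \lambda_d(M)\|Pv\|^2\le v^TMv,
\end{equation}
applied to $v\perp\cS$. Here $M$ is positive semidefinite and $P$ is its leading eigenprojector of rank $d$.

Suppose the second part of \eq{eq:two} fails. Then, along a subsequence, $\partial_{v_\eps}\Psi_\eps\to0$ for unit vectors $v_\eps\to v\in\cS$. Since $\Psi_\eps\to\Psi$ locally in $L^2(dx)$, we get $\partial_v\Psi=0$, a contradiction.

\paragraph{Case (D1).}
We commute a translation with the smoothing operator. The idea is that of Friedrichs' commutator lemma \cite{Friedrichs}, and the derivative of $\log p$ enters as in \cite{HS}. Fix a unit vector $v\perp\cS$ and $s>0$. Write $F^s=F(\cdot+sv)$ and $\Delta F=F^s-F$. From $\eps\Psi_\eps=Tr_\eps$ and translation invariance of the kernel,
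\[
 \eps\Delta\Psi_\eps=T\bigl[r_\eps^sp^s/p-r_\eps\bigr]
 =T\bigl[(p^s/p-1)r_\eps^s+\Delta r_\eps\bigr].
\]
Since $\Delta\Psi=0$, we have $\Delta r_\eps=-\Delta\Psi_\eps$, and so
\[
 \Delta\Psi_\eps=S_\eps\bigl[(p^s/p-1)r_\eps^s\bigr].
\]
Now $\|S_\eps\|\le1$, $|p^s/p-1|\le e^{Ls}-1$, and $\|F^s\|\le e^{Ls/2}\|F\|$. Dividing by $s$ and using Fatou's lemma gives $\|\partial_v\Psi_\eps\|\le L\|r_\eps\|$. This proves (a) and the first part of \eq{eq:two}.

For (b), take $s=(5\|r_\eps\|/c_0)^{1/\gamma}$, so that $Ls\le1$ for small $\eps$. For a unit vector $v\in\cS$,
\[
 se^{1/2}\|\partial_v\Psi_\eps\|\ge\|\Delta\Psi_\eps\|\ge(5-1-e^{1/2})\|r_\eps\|.
\]
Thus $\lambda_d(M_\eps)\ge\|r_\eps\|^2/s^2$. By (a) and \eq{eq:angle}, the sine of the largest angle is at most $Ls$.

\paragraph{Case (D2).}
Rotate so that $v=e_m$. Then $T=T'\otimes T_1$, where $T_1$ acts on the last coordinate. Expand $\Psi=\sum_i\Psi_i\,\phi_i\otimes1$ in orthonormal eigenfunctions $\phi_i$ of $T'$, with eigenvalues $t_i>0$. We have
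\[
 \|\partial_v\Psi_\eps\|^2=\sum_i\|\Psi_i\|^2_{\mathcal H_\cY}D(\eps/t_i)^2,\qquad
 D(\delta)=\bigl\|\bigl(\delta(T_1+\delta I)^{-1}1\bigr)'\bigr\|.
\]
The orthonormal eigenfunctions $\varphi_j$ of $T_1$ are dilated Hermite functions divided by the square root of the normal density \cite[Sec.~4.3.1]{RW}. Hence $\|\varphi_j'\|=O(\sqrt{1+j})$, and $\la1,\varphi_j\ra$ decays faster than any power of $j$. It follows that $D$ is bounded and that $D(\delta)\to0$ as $\delta\to0$. Dominated convergence gives the first part of \eq{eq:two}. \qed

\section{Proof of Theorem \ref{thm:cube}}

By reflecting coordinates we may assume $b_1,\dots,b_q>0$ and $b_a=0$ for $a>q$. Norms and inner products of functions now refer to Lebesgue measure. Put
\[
 f=1\{b^Tx>t\},\qquad u=\lfloor\log(1/\eps)\rfloor,\qquad N=u/\log u.
\]
A sequence indexed by $u$ converges \emph{in density} if, for every $\delta>0$, it is within $\delta$ of its limit outside a set of density zero. By a diagonal argument, this is equivalent to convergence along a set of density one. An \emph{average over $u$} means the mean over $U\le u\le2U$, with $U\to\infty$. A nonnegative sequence whose average tends to zero tends to zero in density.

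\subsection{A basis adapted to the Gaussian kernel}

Let $\tau=1/(2\sigma^2)$. Let $\psi_0,\psi_1,\dots$ be the orthonormal basis of $L^2[-1,1]$ obtained from $e^{-\tau x^2}x^j$ by the Gram--Schmidt process. A similar basis is used for numerical purposes in \cite{FLF}. The function $\psi_j$ has the parity of $j$, and $\beta_j:=\psi_j(1)>0$. There is a recurrence $x\psi_j=\gamma_{j+1}\psi_{j+1}+\gamma_j\psi_{j-1}$ with $0\le\gamma_j\le1$. Define
\[
 h(j)=\sum_{l=1}^j\max\{1,\log(4\sigma^2l)\},\qquad
 \rho_j=\frac1{\beta_j}\sum_{l\le j,\ j-l\text{ even}}\beta_l\psi_l.
\]

\begin{lma}\label{lma:basis}
\begin{itemize}
\item[(i)] The integral operator $K$ of the Gaussian kernel on $[-1,1]$ satisfies $C^{-1}\Lambda\le K\le C\Lambda$, where $\Lambda\psi_j=e^{-h(j)}\psi_j$.
\item[(ii)] $\beta_j^2=j+O(1)$, and there is a bounded skew-symmetric operator $Z$ with
\[
 \psi_j'=2\beta_j\sum_{l<j,\ j-l\text{ odd}}\beta_l\psi_l+Z\psi_j.
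\]
In particular, $\|\psi_j'\|^2\le C(1+j)^3$.
\item[(iii)] $\|\rho_j\|^2=j/4+O(1)$ and $\|(1-x^2)\rho_j\|\le C$.
\item[(iv)] $\psi_j(\cos\theta)=\sqrt{2/(\pi\sin\theta)}\,\mathrm{Re}[A_j(\theta)e^{\ii j\theta}]$. On compact subsets of $(0,\pi)$, the functions $A_j$ are bounded in $C^\infty$ and converge uniformly to a function $A$ with $|A|=1$.
\end{itemize}
\end{lma}

\begin{proof}
Let $P_j$ be the Legendre polynomials and $\bar P_j=\sqrt{j+1/2}\,P_j$.

(i) We have $K=\sum_l\phi_l\otimes\phi_l$ with $\phi_l=e^{-\tau x^2}x^l/(\sigma^l\sqrt{l!})$. Define a triangular matrix $V$ by
\[
 \phi_l=\sum_jV_{jl}(2\sigma)^{-j}(j!)^{-1/2}\psi_j.
\]
Since $e^{-h(j)}\asymp(2\sigma)^{-2j}/j!$, it is enough to show that $V$ and $V^{-1}$ are bounded on $\ell^2$. Only entries with $l=j+2r$, $r\ge0$, can be nonzero.

In $\cos^l\theta=2^{-l}\sum_s\binom ls\cos((l-2s)\theta)$, the terms of degree below $j$ do not contribute to the inner product with $\psi_j$. This gives
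\[
 |\la e^{-\tau x^2}x^l,\psi_j\ra|\le C2^{-l}(r+1)\tbinom lr.
\]
For $k=j+2s\le l$, the coefficient of $x^j$ in $\bar P_k$ has modulus
\[
 \sqrt{k+1/2}\;2^{-k}\tbinom ks\tbinom{2k-2s}k\le2^k\tbinom ks\le2^k\tbinom lr.
\]
The polynomial $e^{\tau x^2}\psi_l$ has bounded coefficients in the basis $\bar P_k$. Its coefficient of $x^j$ is therefore at most $C2^l\binom lr$ in modulus. Consequently, both $|V_{jl}|$ and $|(V^{-1})_{jl}|$ are at most
\[
 \frac{C(r+1)}{\sigma^{2r}}\binom lr\sqrt{\frac{j!}{l!}}
 =\frac{C(r+1)}{\sigma^{2r}r!}\prod_{s=1}^r\Bigl(\frac{j+r+s}{j+s}\Bigr)^{1/2}
 \le\frac{C(r+1)2^r}{\sigma^{2r}r!}.
\]
The last bound is summable in $r$, so both matrices are bounded.

(ii) The function $\psi_j'+2\tau x\psi_j$ lies in the span of $\psi_0,\dots,\psi_{j-1}$. This determines $\la\psi_j',\psi_l\ra$ for $l\ge j$, and integration by parts determines it for $l<j$. The result is the stated formula, with $Z\psi_j=2\tau(\gamma_j\psi_{j-1}-\gamma_{j+1}\psi_{j+1})$. Also,
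\[
 2\beta_j^2=\int_{-1}^1(x\psi_j^2)'dx=1+2j-4\tau\|x\psi_j\|^2.
\]

(iii) The first claim follows from $\beta_l^2=l+O(1)$. For the second, take the part with the parity of $j$ in the Christoffel--Darboux formula for $\sum_{l\le j}\psi_l(1)\psi_l(x)$. It reads
\[
 (1-x^2)\rho_j=\gamma_{j+1}\bigl(\beta_{j+1}\beta_j^{-1}\psi_j-x\psi_{j+1}\bigr).
\]

(iv) Stieltjes' formula \cite[Sec.~8.5]{Szego} states that
\[
 P_l(\cos\theta)=\frac{2}{\pi\sqrt{2\sin\theta}}\,\mathrm{Re}\Bigl[e^{\ii(l+\frac12)\theta-\frac{\ii\pi}4}
 \int_0^1\frac{(1-y)^l\,dy}{\sqrt y\,\sqrt{1-y(1-\ii\cot\theta)/2}}\Bigr].
\]
Thus $\bar P_l$ has the required form, with amplitudes $\bar A_l$ locally bounded in $C^\infty$. Approximating $e^{\pm\tau x^2}$ by Taylor polynomials of degree below $|j-l|$ and using orthogonality gives $|\la\psi_j,\bar P_l\ra|\le Ce^{-|j-l|}$. We may therefore take
\[
 A_j=\sum_l\la\psi_j,\bar P_l\ra\,\bar A_l\,e^{\ii(l-j)\theta},
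\]
which is locally bounded in $C^\infty$.

By \cite[Theorems 1.6 and 1.12]{KMVV}, applied to the positive analytic weight $e^{-2\tau x^2}$, there is a continuous real function $\varphi$ such that
\[
 \sqrt{(\pi/2)\sin\theta}\;\psi_j(\cos\theta)=\cos(j\theta+\varphi(\theta))+O(1/j)
\]
locally uniformly. So $\mathrm{Re}[(A_j-e^{\ii\varphi})e^{\ii j\theta}]\to0$. Evaluating at $\theta$ and at $\theta+\pi/(2j)$, and using equicontinuity, gives $A_j\to e^{\ii\varphi}$.
\end{proof}

\subsection{Replacing ridge regression by a projection}

For $j\in\mathbb N_0^m$, write $\psi_j=\prod_a\psi_{j_a}(x_a)$, $|j|=\sum_aj_a$ and $h(j)=\sum_ah(j_a)$. Let $\Pi$ be the orthogonal projection onto the span of the $\psi_j$ with $j$ in
\[
 \Omega=\{j:h(j)\le u\}.
\]
Since $h(j)\sim|j|\log|j|$, the set $\Omega$ lies between two simplices $\{|j|\le(1\pm o(1))N\}$.

\begin{lma}\label{lma:proj}
$N^{-1}\|\nabla(S_\eps-\Pi)f\|^2\to0$ in density, uniformly over the $\eps$ corresponding to $u$. If $g$ is a polynomial, then $\|\nabla S_\eps g\|=O(1)$.
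\end{lma}

\begin{proof}
Let $\Lambda\psi_j=e^{-h(j)}\psi_j$, $D=\Lambda+\eps I$ and $W\psi_j=e^{-|h(j)-u|/2}\psi_j$. Taking tensor products in Lemma~\ref{lma:basis}(i) gives
\[
 T=\Lambda^{1/2}V_1\Lambda^{1/2},\qquad(T+\eps I)^{-1}=D^{-1/2}V_2D^{-1/2},
\]
with $\|V_1\|,\|V_2\|\le C$. With $\Pi'=I-\Pi$, the blocks of $S_\eps-\Pi$ satisfy
\begin{gather*}
 0\le\Pi(I-S_\eps)\Pi\le C\eps D^{-1}\Pi\le CW^2,\qquad
 0\le\Pi'S_\eps\Pi'\le\eps^{-1}\Pi'T\Pi'\le CW^2,\\
 \Pi'S_\eps\Pi=\Pi'(\Lambda/\eps)^{1/2}\,V_1(\Lambda D^{-1})^{1/2}V_2\,(\eps D^{-1})^{1/2}\Pi.
\end{gather*}
Hence $S_\eps-\Pi=WV_3W$ with $\|V_3\|\le C$.

The operator $\partial_aW$ acts separately on each lattice line parallel to $e_a$. The increments of $h$ are at least one, and $h(j)>u$ if $j_a\ge2N$ and $u$ is large. By Lemma~\ref{lma:basis}(ii), the squared Hilbert--Schmidt norm on each line is thus at most $CN^3$. Therefore, for $F\in L^2(Q)$,
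\begin{equation}\label{eq:W}
 \|\nabla(S_\eps-\Pi)F\|^2\le CN^3\|WF\|^2.
\end{equation}

The Chebyshev coefficients of a step function are $O(1/r)$. So $f$ is within $Cr^{-1/2}$ in $L^2(Q)$ of a polynomial of degree $r$ in $b^Tx$. Multiply this polynomial by $e^{-\tau\|x\|^2}$ and by the Taylor polynomial of degree $r$ of $e^{\tau\|x\|^2}$. We obtain $\sum_{|j|>2r}\la f,\psi_j\ra^2\le C/r$. Hence
\[
 \sum_{u=U}^{2U}\|Wf\|^2\le C\sum_{h(j)>U/2}\la f,\psi_j\ra^2+Ce^{-U/2}\le\frac{C\log U}U.
\]
The average of $N^2\|Wf\|^2$ is thus $O(1/\log U)$, and the first claim follows from \eq{eq:W}.

For a polynomial $g$, Taylor approximation gives $\la g,\psi_j\ra=O(e^{-|j|})$. Thus $\|\nabla\Pi g\|\le C$ and $N^3\|Wg\|^2\to0$.
\end{proof}

\subsection{The derivative of the projection}

On each lattice line parallel to $e_a$ that meets $\Omega$, take the last point in $\Omega$ and the first point outside. Let $\Gamma_a$ be the set of these points. For $j\in\Omega$, let $p_aj$ be the unique point of $\Gamma_a$ in $j+2\mathbb Ze_a$. For any array $z=(z_j)$, define
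\begin{equation}\label{eq:R}
 \Pi z=\sum_{j\in\Omega}z_j\psi_j,\qquad
 R_az=\sum_{j\in\Omega}\frac{\beta_{j_a}}{\beta_{(p_aj)_a}}\,z_{p_aj}\,\psi_j.
\end{equation}
We identify functions with their coefficient arrays. In $R_az$, the contribution of $j\in\Gamma_a$ has the factor $\rho_{j_a}$ or $\rho_{j_a}-\psi_{j_a}$ in the variable $x_a$. Different contributions lie on different lines or have opposite parity. Lemma~\ref{lma:basis}(iii) therefore gives
\begin{equation}\label{eq:Rnorm}
 \|R_az\|^2=\sum_{j\in\Gamma_a}\bigl(j_a/4+O(1)\bigr)z_j^2,\qquad
 \|(1-x_a^2)R_az\|^2\le C\sum_{j\in\Gamma_a}z_j^2.
\end{equation}

For $\chi\in L^2(H)$, put $\mu^\chi_j=\int_H\chi\psi_j\,dS$. Inside $Q$, the distribution $\partial_af$ is $b_a\,dS$. With $Z_a$ denoting $Z$ in the variable $x_a$, we claim
\[
 \partial_a\Pi f=(\Pi-R_a)(b_a\mu^1-Z_af)+Z_a\Pi f.
\]
This extends the commutator formula for Legendre series \cite{CQ}. To prove it, fix a line parallel to $e_a$. Let $F(x_a)=\sum_lF_l\psi_l$ be the corresponding component of $f$, which has bounded variation. Let $z_l$ be the entries of $b_a\mu^1-Z_af$ on the line. Integration by parts and Lemma~\ref{lma:basis}(ii) give
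\[
 \frac{z_l}{\beta_l}=F(1-)-(-1)^lF(-1+)-2\sum_{i<l,\ l-i\text{ odd}}\beta_iF_i.
\]
Let $l$ index a point of $\Omega$, and let $\bar l$ index the point of $\Gamma_a$ with the same parity. Subtraction yields
\[
 z_l-\frac{\beta_l}{\beta_{\bar l}}z_{\bar l}=2\beta_l\sum_{l<i<\bar l,\ i-l\text{ odd}}\beta_iF_i.
\]
The right side is the corresponding coefficient of $(\partial_a-Z_a)\Pi f$, which proves the claim.

Since $Z_af\in L^2$ and $|j|\sim N$ on $\Gamma_a$, \eq{eq:Rnorm} gives $\|R_aZ_af\|^2=o(N)$. With Lemma~\ref{lma:proj}, we obtain in $L^2(Q)$, and in density,
\begin{equation}\label{eq:main}
 \partial_aS_\eps f=b_a(\Pi\mu^1-R_a\mu^1)+o(\sqrt N).
\end{equation}
Parts (a) and (c) of the theorem now reduce to the next lemma. Its first limit is a sum formula of Kuznecov type; see \cite{Zelditch} for such formulas on manifolds.

\begin{lma}\label{lma:energy}
Let $\chi\in L^2(H)$ and $\mu=\mu^\chi$, and let $a\ne a'$ be at most $q$. Then
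\begin{equation}\label{eq:solid}
 \frac1r\sum_{|j|\le r}\mu_j^2\to\frac1\pi\int_H\frac{\chi^2}{\ell}\,dS\qquad(r\to\infty).
\end{equation}
The average over $u$ of $\sum_{j\in\Gamma_a}\mu_j^2$ is at most $C\|\chi\|^2$. In density,
\begin{equation}\label{eq:shell}
 \frac{\|R_a\mu\|^2}N\to\frac1{2\pi}\int_H\frac{\chi^2\zeta_a}{\ell^2}\,dS,\qquad
 \frac{\la\Pi\mu,R_a\mu\ra}N\to0,\qquad\frac{\la R_{a'}\mu,R_a\mu\ra}N\to0.
\end{equation}
\end{lma}

Taking $\chi=1$ and using \eq{eq:main}, we find $N^{-1}\int_Q\nabla S_\eps f\,(\nabla S_\eps f)^Tdx\to M_*/\pi$ in density. By \eq{eq:model},
\[
 \Psi=k_\cY(\cdot,0)+(\alpha f+g)\bigl(k_\cY(\cdot,1)-k_\cY(\cdot,0)\bigr).
\]
The polynomial terms are negligible by Lemma~\ref{lma:proj}, and $X$ has density $2^{-m}$. Lemma~\ref{lma:sample} then gives (a).

For (c), \eq{eq:Rnorm} and the average bound in Lemma~\ref{lma:energy} show that $\|\vartheta R_a\mu^1\|^2=o(N)$ in density. Thus
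\[
 \vartheta\nabla S_\eps f=b\,\vartheta\Pi\mu^1+o(\sqrt N).
\]
If $|j|\le N/2$ and $N$ is large, then $\vartheta\psi_j$ lies in the range of $\Pi$, so $\la\vartheta\Pi\mu^1,\psi_j\ra=\mu_j^\vartheta$. By \eq{eq:solid}, $\|\vartheta\Pi\mu^1\|^2\ge N/C$. The weighted matrix divided by its trace therefore tends to $bb^T$, and Lemma~\ref{lma:sample} gives (c). We take for $\mathcal U$ the intersection of the finitely many sets of density one used here.

\subsection{Proof of Lemma \ref{lma:energy}}

\paragraph{Step 1: reduction to a dense class.}
Let $F$ be a polynomial of degree $r\ge1$. Apply the divergence theorem on $Q\cap\{b^Tx<t\}$ to the vector field $(F^2b_a(1-x_a^2))_a$, which has no flux through the faces of $Q$. The Legendre equation gives $\|\sqrt{1-x_a^2}\,\partial_aF\|\le\sqrt{r(r+1)}\|F\|$, and so
\[
 \int_HF^2\|\zeta\|^2dS\le Cr\|F\|^2.
\]
Since $\|\zeta\|$ is bounded below on $H$, duality yields
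\[
 \sum_{|j|\le r}(\mu^\chi_j)^2\le Cr\|\chi\|^2.
\]
A given $j$ belongs to $\Gamma_a$ for at most $C\log U$ values of $u\in[U,2U]$, and only if $|j|\le CU/\log U$. This proves the average bound in the lemma. By \eq{eq:Rnorm}, the average of $N^{-1}\|R_a\mu^\chi\|^2$ is also at most $C\|\chi\|^2$.

Thus a perturbation of $\chi$ of norm $\eta$ changes the vectors $N^{-1/2}\Pi\mu$ and $N^{-1/2}R_a\mu$ by $O(\sqrt\eta)$, outside a set of $u$ of upper density $O(\eta)$. It is therefore enough to prove Eqs.~(\ref{eq:solid}) and (\ref{eq:shell}) for a dense class of $\chi$.

Take finite sums $\chi=\sum_k\chi_k(x_1,\dots,x_q)\psi_k(x_{q+1},\dots,x_m)$. Every quantity in the lemma splits into a sum over $k$ of the same quantity in dimension $q$, with $u$ and $r$ shifted by constants. Such shifts do not affect the argument below, so we assume $m=q$.

Finally, take $\chi$ smooth, with compact support in the set of $x\in H\cap(-1,1)^m$ satisfying
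\begin{equation}\label{eq:generic}
 x_a\ne x_{a'}\ (a\ne a'),\qquad
 \sum_{a\in J}b_ax_a\ne0\ \ (\emptyset\ne J\subsetneq\{1,\dots,m\}),\qquad
 \sum_a\frac{b_a}{x_a}\ne t.
\end{equation}
This open set has full measure in $H$. The first two conditions remove hyperplanes different from that of $H$. In the third, the rational function has a pole along $x_1=0$ on the affine hull of $H$, unless $m=2$ and $t=0$. In that case it equals $(b_1^2-b_2^2)/(b_1x_1)$, which is nonzero because $H$ contains no vertex.

\paragraph{Step 2: stationary phase.}
Put $x_a=\cos\theta_a$. The interior of $H$ becomes a hypersurface $\Sigma\subset(0,\pi)^m$ with normal $\zeta=(b_a\sin\theta_a)_a$, and $dS=\|\zeta\|^{-1}\prod_a\sin\theta_a\,d\Sigma$.

A tangent vector in the kernel of the differential of the Gauss map has the form $\lambda(\tan\theta_a)_a$. Tangency means $\lambda(\sum_ab_a/x_a-t)=0$, so $\lambda=0$ by \eq{eq:generic}. The Gaussian curvature $\kappa$ of $\Sigma$ is therefore nonzero on the support of $\chi$.

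Insert Lemma~\ref{lma:basis}(iv) in $\mu_j$ and expand the real parts. All entries of $\zeta$ are bounded below on the support. The phases $\sum_a\pm j_a\theta_a$ with mixed signs are thus uniformly nonstationary, and
\[
 \mu_j=2\,\mathrm{Re}\int_\Sigma\Xi_je^{\ii j^T\theta}d\Sigma+O(|j|^{-\infty}),\qquad
 \Xi_j=\frac{\chi}{(2\pi)^{m/2}\|\zeta\|}\prod_aA_{j_a}(\theta_a)\sqrt{\sin\theta_a}.
\]
For the same reason, $\mu_j=O(|j|^{-\infty})$ outside some cone $\min_aj_a\ge\delta|j|$. Inside the cone, $\Xi_j$ converges to the amplitude $\Xi$ defined with $A$ in place of $A_{j_a}$.

We use the stationary phase formula for hypersurfaces \cite[Theorem 7.7.14]{Hormander}. Each point whose normal is parallel to $j$ contributes the value of the amplitude times $(2\pi/\|j\|)^{(m-1)/2}|\kappa|^{-1/2}$, with a unimodular factor independent of the amplitude. The error is $O(|j|^{-(m+1)/2})$, uniformly for amplitudes with fixed support that are bounded in $C^\infty$. For fixed $k\in\mathbb Z^m$, treating $e^{\ii k^T\theta}$ as part of the amplitude gives
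\begin{equation}\label{eq:sp}
 \mu_{j+k}=2\,\mathrm{Re}\sum_{\theta:\ \zeta(\theta)\parallel j}z_{j,\theta}\,e^{\ii k^T\theta}+o(|j|^{(1-m)/2}),\qquad
 |z_{j,\theta}|^2=\Bigl(\frac{2\pi}{\|j\|}\Bigr)^{m-1}\frac{|\Xi(\theta)|^2}{|\kappa(\theta)|}.
\end{equation}
The sum runs over a bounded number of points of the support. In particular, $\mu_j=O(|j|^{(1-m)/2})$.

The function $G(j)=2\sum_\theta|z_{j,\theta}|^2$ extends to a continuous function on $[0,\infty)^m\setminus\{0\}$, homogeneous of degree $1-m$. The Jacobian of the Gauss map is $|\kappa|$, so polar coordinates give, for measurable $\varphi\ge0$,
\begin{equation}\label{eq:G}
 \int\varphi(\xi)G(\xi)\,d\xi=\frac1\pi\int_H\int_0^\infty\chi(x)^2\varphi(\omega\zeta(x))\,d\omega\,dS(x).
\end{equation}

\paragraph{Step 3: local averages.}
Let $v=e_a-e_{a'}$. For a fixed integer $L$, as $|j|\to\infty$,
\begin{align}
 \frac1L\sum_{l=0}^{L-1}\mu_{j+2le_a},\quad\frac1L\sum_{l=0}^{L-1}\mu_{j+2lv}
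 &=\bigl(O(1/L)+o(1)\bigr)|j|^{(1-m)/2},\label{eq:lin}\\
 \frac1{2L}\sum_{l=0}^{L-1}\bigl(\mu_{j+lv}^2+\mu_{j+lv+e_a}^2\bigr)
 &=G(j)+\bigl(O(1/L)+o(1)\bigr)|j|^{1-m}.\label{eq:quad}
\end{align}
\eq{eq:lin} follows from \eq{eq:sp} by summing geometric series, since $2\theta_a$ and $2v^T\theta$ stay away from $2\pi\mathbb Z$ on the support.

For \eq{eq:quad}, square \eq{eq:sp}. Besides $G(j)$, there are terms of frequency $\pm(\theta-\tilde\theta)$ with $\theta\ne\tilde\theta$, and terms of frequency $\pm(\theta+\tilde\theta)$. Here $\theta$ and $\tilde\theta$ have parallel normals. Such a term is constant along $v$ only if $v^T\tilde\theta=\pm\Delta$, where $\Delta=v^T\theta$ and $0<|\Delta|<\pi$. The ratio
\[
 \sin\theta_a/\sin\theta_{a'}=\cos\Delta+\sin\Delta\cot\theta_{a'}
\]
is the same at both points, so $\tilde x_{a'}=\pm x_{a'}$ with the same choice of sign. The parallel vectors $\zeta(\theta)$ and $\zeta(\tilde\theta)$ are then equal, and $\tilde x$ differs from $x$ only by signs. Both points lie in $H$, so \eq{eq:generic} forces $\tilde x=\pm x$.

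The only constant terms other than $G(j)$ therefore have $t=0$ and $\theta+\tilde\theta=(\pi,\dots,\pi)$. They change sign under the shift by $e_a$ and cancel in \eq{eq:quad}. The remaining pairs form a compact set, because the Gauss map is locally injective. Their frequencies along $v$ stay away from $2\pi\mathbb Z$, so they contribute $O(1/L)|j|^{1-m}$. This proves \eq{eq:quad}.

The blocks of indices in \eq{eq:quad} tile $\mathbb Z^m$. Sum over the blocks, let $r\to\infty$, and then let $L\to\infty$. We obtain $r^{-1}\sum_{|j|\le r}\mu_j^2\to\int_{|\xi|\le1}G$, where $|\xi|=\sum_a\xi_a$. By \eq{eq:G}, this is \eq{eq:solid}.

\paragraph{Step 4: the boundary of $\Omega$.}
Call $j$ \emph{borderline} if $|h(j)-u|\le\sqrt{\log N}$. The average number of borderline points is $O(N^m\sqrt{\log N}/U)=o(N^{m-1})$. Restrict $u$ to a set of density one on which their number is $o(N^{m-1})$.

Fix $L$ and $0<\eta<\delta/2$. Call $j\in\Gamma_a$ \emph{regular} if all its coordinates are at least $\eta N$ and none of $j$, $j\pm e_a$ is borderline. Near such a point, a shift by $\pm v$ changes $h$ by $O_\eta(1)$. For large $N$ and $|l|\le2L$, the shift by $lv$ therefore moves none of $j$, $j\pm e_a$ into or out of $\Omega$. In particular,
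\begin{equation}\label{eq:flat}
 j+lv\in\Gamma_a\qquad(j\text{ regular},\ |l|\le2L).
\end{equation}

Group the lines parallel to $e_a$ into runs of $L$ lines, consecutive in direction $e_{a'}$. If the points of $\Gamma_a$ on a run include a regular point, they form one block of \eq{eq:quad}. The other runs contribute $o(N)$ to \eq{eq:Rnorm}, since only $o(N^{m-1})$ of them meet the cone of Step 2. Using $|j|\sim N$ on $\Gamma_a$, we get a Riemann sum:
\[
 \frac{\|R_a\mu\|^2}N=\frac12\int_{|\xi|=1}\xi_aG(\xi)\prod_{i\ne a}d\xi_i+O(1/L)+o(1).
\]
The integral is the derivative at $s=1$ of
\[
 \int_{|\xi|\le s}\xi_aG\,d\xi=\frac{s^2}{2\pi}\int_H\frac{\chi^2\zeta_a}{\ell^2}\,dS,
\]
where we used \eq{eq:G}. Letting $L\to\infty$ proves the first limit in \eq{eq:shell}.

For the two inner products, use the coefficients in \eq{eq:R}. Those of $R_a\mu$ are $O(N^{(1-m)/2})$. By the Cauchy--Schwarz inequality, the indices with a coordinate below $\eta N$ contribute $O(\sqrt\eta\,N)$. Cut the other indices of $\Omega$ into runs $\{j+2le_a:0\le l<L\}$, leaving out $O(LN^{m-1})$ points. On each run, the coefficient of $R_a\mu$ is constant up to a factor $1+o(1)$. The first average in \eq{eq:lin} then gives
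\[
 N^{-1}\la\Pi\mu,R_a\mu\ra=O(\sqrt\eta)+O_\eta(1/L)+o(1).
\]
For all but $o(N^m)$ of the runs, $p_{a'}j$ is regular in $\Gamma_{a'}$. On these runs, \eq{eq:flat} gives $p_{a'}(j+2le_a)=p_{a'}j+2lv$. The second average in \eq{eq:lin} yields the same bound for $N^{-1}\la R_{a'}\mu,R_a\mu\ra$. Letting $L\to\infty$ and then $\eta\to0$ completes the proof. \qed

\subsection{Proof of part (b)}

The matrix $M_*$ vanishes outside its leading $q\times q$ block. That block is positive definite and has positive entries. By the Perron--Frobenius theorem, its top eigenvalue is simple, and $b$ is the top eigenvector if it is an eigenvector at all. This happens exactly when $w_ab_a^2$ is the same for all $a\le q$. By symmetry, it does happen when $b_1=\dots=b_q$. It remains to show that $b_1>b_2>0$ implies $w_1b_1^2>w_2b_2^2$.

Fix $x_3,\dots,x_m$ and put $y_a=b_ax_a$. The section of $H$ is a segment $y_1+y_2=s$, on which $\ell=\zeta_1+\zeta_2+c$ with a constant $c\ge0$. We may assume $0\le s<b_1+b_2$. With $\gamma=\sqrt{b_1/b_2}>1$, it suffices to prove
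\begin{equation}\label{eq:ineq}
 \int\frac{\gamma^4\zeta_1-\zeta_2}{\ell^2}\,dy_1>0.
\end{equation}
If $s\le b_1-b_2$, then $|y_1|\le|y_2|+b_1-b_2$. This gives $\zeta_1\ge\zeta_2$, and \eq{eq:ineq} follows.

Otherwise, let $\delta=b_1+b_2-s\in(0,2b_2)$. Parametrize the segment by $b_1-y_1=\delta r/(1+r)$, $r>0$. Then
\[
 \zeta_1^2=\frac{\delta r\,(2b_1+(2b_1-\delta)r)}{(1+r)^2},\qquad
 \zeta_2^2=\frac{\delta\,(2b_2-\delta+2b_2r)}{(1+r)^2}.
\]
Put $\lambda=(2-\delta/b_2)/(2-\delta/b_1)\in(0,1)$, and pair each $r<\sqrt\lambda$ with $\tilde r=\lambda/r$. With $D=\lambda(1+r)^2/(r+\lambda)^2\ge1$, substitution gives
\[
 |d\tilde y_1|=D\,|dy_1|,\qquad\tilde\zeta_1=\gamma\sqrt D\,\zeta_2,\qquad
 \tilde\zeta_2=\gamma^{-1}\sqrt D\,\zeta_1,\qquad\zeta_1\le\gamma\zeta_2.
\]
In particular, $\tilde\ell\le\gamma\sqrt D\,\ell$. The two paired points contribute
\[
 \frac{\gamma^4\zeta_1-\zeta_2}{\ell^2}+\frac{D^{3/2}(\gamma^5\zeta_2-\gamma^{-1}\zeta_1)}{\tilde\ell^2}
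 \ge\frac{(\gamma^4-\gamma^{-3})\zeta_1+(\gamma^3-1)\zeta_2}{\ell^2}>0.
\]
This proves \eq{eq:ineq}, and with it Theorem~\ref{thm:cube}. \qed

\end{document}
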